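# Sharp Thresholds for Dynamic Tuning in Online Functional Principal Component Analysis

Claude

*Autonomous unpublished manuscript*

## Abstract

The online functional principal component analysis of Nanshan, Zhang and Cao runs Riemannian stochastic gradient descent while a beam search tunes the smoothing parameter. Their theory gives stationarity when this parameter has finite total variation. We determine when strict saddle points can also be excluded. Consider nonincreasing Robbins–Monro step sizes $\alpha_k$ and a nondecreasing number $C_k$ of candidates. Assume Gaussian measurement errors, finite fourth moments and an identifiable design. If $\sum_k\alpha_k^{3/2}/C_k=\infty$, then almost surely no path whose smoothing parameter has finite total variation converges to a strict saddle, even when the path is selected in hindsight.

For $\alpha_k\asymp k^{-\alpha}$ with $1/2<\alpha<1$ and $C_k\asymp k^\kappa$, this condition is sharp. When it fails, we construct a Gaussian model and a purpose-built tuning rule that approximately recover the second principal component in place of the first, with high probability from a nearby start with small steps. For a fixed beam, the threshold is $\alpha=2/3$. Finally, at a nondegenerate local minimizer and with all moments finite, tuning increments of order $k^{-\beta}$ guarantee a centered normal limit for the averaged estimator exactly when $\beta>3/2$.

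## 1 Introduction

Functional principal component analysis (FPCA) describes a random curve or surface through the leading eigenfunctions of its covariance, the functional principal components (FPCs). When each subject is measured at only a few locations, a common approach is to expand the FPCs in splines and maximize a reduced-rank likelihood (James et al., 2000; Peng and Paul, 2009). Nanshan, Zhang and Cao (2025), henceforth NZC, turned this approach into an online method. They update the model by Riemannian stochastic gradient descent (RSGD) and tune the smoothing parameter $\tau_k$ by a beam search. Their Theorem 1 states that the gradient tends to zero if $\sum_k|\tau_k-\tau_{k-1}|<\infty$. Their Theorem 2 states that, for step sizes of order $k^{-\alpha}$, the averaged estimator is asymptotically normal if $|\tau_k-\tau_{k-1}|=O(k^{-\beta})$ with $\beta>(3-\alpha)/2$.

Stationarity is a weak conclusion in FPCA, because an estimate that returns the wrong component can be a saddle point. With a fixed smoothing parameter, one expects the gradient noise to push the iterates away from such points. Dynamic tuning interferes in two ways. A change in $\tau$ moves the saddle, and a beam search can discard the candidates that have begun to escape. We ask how much tuning is needed to overcome the noise.

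In the literature on stochastic approximation, saddle avoidance goes back to Pemantle (1990), Brandière and Duflo (1996) and Benaïm (1999). Mertikopoulos et al. (2020) and Hsieh et al. (2023) treat Euclidean and Riemannian gradient methods, and Qiu et al. (2026) weaken the excitation and smoothness requirements by a pathwise argument. Two works are closest to our question. Barakat et al. (2021) allow a deterministic dependence of the drift on time. Raimond and Tarrès (2023) allow an adapted, square-summable error in the drift and, at repulsive points, a predictable error $O(\alpha_k^\nu)$ with $\nu>1/2$. These results concern a single adapted trajectory. The path that survives a beam search is not adapted, and finite total variation places no rate on the convergence of $\tau_k$. For averaged iterates, An and Huo (2026) study a stabilization threshold for changing preconditioners, which, unlike a changing penalty, leave the minimizer in place.

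We make three contributions. First, we prove a lower bound on the tuning needed to converge to a strict saddle. Under the conditions of Section 4, a search with $C_k$ candidates must move $\tau_k$ on the scale $\alpha_k^{3/2}/C_k$ per step. The bound holds for every proposal and selection rule, and it allows singular Hessians and non-isolated saddles.

Second, we show that this scale has the right exponent. We construct a beam search that holds RSGD at a saddle with one unstable direction, and we exhibit such saddles in Gaussian FPCA models. For $\alpha_k\asymp k^{-\alpha}$ and $C_k\asymp k^\kappa$, finite total variation therefore excludes strict saddles exactly when $3\alpha/2+\kappa\le1$. Our selection rule is designed for the saddle and is not the validation score of NZC.

Third, for data with finite moments of all orders, we expand the averaged estimator along any path that converges to a nondegenerate local minimizer. The expansion gives asymptotic normality for $\beta>3/2$ and a counterexample for each $1<\beta\le3/2$. Thus the increment condition in Theorem 2 of NZC is not sufficient as stated.

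Section 2 describes the model and the tuning schemes. Section 3 presents the construction, Section 4 states the results, and Section 5 concludes. All proofs are in the supplementary materials that follow.

## 2 Online FPCA with Dynamic Tuning

### 2.1 Model and RSGD

Subject $i$ provides a vector $\mathbf y_i$ with entries $y_{ij}=X_i(\mathbf t_{ij})+\varepsilon_{ij}$, $1\le j\le m_i$, where $X_i$ is a centered random field on $[0,1]^d$. Let $\mathbf b$ be a fixed basis of $p$ continuous functions with positive definite Gram matrix $\mathbf G$, and let $\mathbf B_i$ be its $m_i\times p$ evaluation matrix. The parameter $\Psi=(\Theta,\boldsymbol\lambda,\sigma^2)$ ranges over the manifold $\mathcal M$ defined by $\Theta^\top\mathbf G\Theta=\mathbf I_R$ and $\lambda_1,\dots,\lambda_R,\sigma^2>\delta$, for a fixed $\delta>0$. Put

$$\Sigma_i=\mathbf B_i\Theta\,\mathrm{Diag}(\boldsymbol\lambda)\,\Theta^\top\mathbf B_i^\top+\sigma^2\mathbf I,\qquad \ell_i(\Psi)=\mathbf y_i^\top\Sigma_i^{-1}\mathbf y_i+\log|\Sigma_i|.$$

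The roughness penalty is $h(\Psi)=\mathrm{tr}(\Theta^\top\Omega\Theta)$ with $\Omega$ positive semidefinite. For disjoint mini-batches $\mathcal I_k$, define

$$f_k(\Psi;\tau)=\frac1{|\mathcal I_k|}\sum_{i\in\mathcal I_k}\ell_i(\Psi)+\tau h(\Psi),\qquad F(\Psi;\tau)=\mathbb E f_k(\Psi;\tau).$$

The RSGD update is

$$\Psi_k=\mathcal R_{\Psi_{k-1}}\{-\alpha_k\nabla f_k(\Psi_{k-1};\tau_k)\}.\tag{1}$$

We allow any smooth Riemannian metric and any smooth retraction $\mathcal R$. This covers the logarithmic parametrization of $\boldsymbol\lambda$ and $\sigma^2$ in NZC. The averaged iterates are $\bar\Psi_0=\Psi_0$ and $\bar\Psi_k=\mathcal R_{\bar\Psi_{k-1}}\{k^{-1}\mathcal R^{-1}_{\bar\Psi_{k-1}}(\Psi_k)\}$.

A pair $(\Psi,\tau)$ is *stationary* if $\nabla F(\Psi;\tau)=0$. It is a *strict saddle* if, in addition, the Hessian $\mathcal H$ of $F(\cdot;\tau)$ at $\Psi$ has a negative eigenvalue.

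### 2.2 Candidates and Lineages

A *tuning scheme* keeps, after step $k$, a list of at most $C_k$ candidate pairs $(\Psi,\tau)$ with $\tau\ge0$. Here $C_k$ is deterministic and nondecreasing. Each candidate arises from one in the previous list through (1). The list may be any measurable function of the first $k$ mini-batches and an independent random seed. A *lineage* is an infinite sequence of candidates $(\Psi_k,\tau_k)$ linked by (1). Which candidates belong to a lineage may depend on the entire future of the stream.

The beam search of NZC is a scheme with constant $C_k$. It keeps $\tau$ fixed on blocks of $q$ mini-batches and selects candidates by a validation score. After block $n$, it permits proposals satisfying

$$|\log\tau_{\rm new}-\log\tau_{\rm old}|\le An^{-\beta},\qquad \beta>1.\tag{2}$$

This implies $|\tau_k-\tau_{k-1}|=O(k^{-\beta})$ along every lineage, and hence finite total variation.

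## 3 A Beam Search That Holds a Saddle Point

Call a strict saddle $(\Psi_\star,\tau_\star)$ *steerable* if $\tau_\star>0$, its Hessian is invertible with exactly one negative eigenvalue, and the corresponding unit eigenvector $e$ satisfies $\langle\nabla h(\Psi_\star),e\rangle\ne0$. Let $u$ be the local coordinate along $e$, extended measurably to $\mathcal M$.

Given $T>0$, we group the blocks into *windows*. Set $k_0=0$, and let $k_{n+1}$ be the first multiple of $q$ for which $\sum_{k_n<j\le k_{n+1}}\alpha_j\ge T$. Window $n$ consists of the steps $k_n<j\le k_{n+1}$. For such a step, let $t_j$ be the sum of the step sizes in the earlier blocks of the window. Let $\varpi$ be a nonzero multiple of the tent function $\max\{0,\min(t,T-t)\}$.

The search uses a constant $\Lambda$, a range $r_n$ and a spacing $s_n$, all specified in Section S3. At the start of window $n$, it holds one estimate for each grid point $is_n$ with $|i|\le\lceil r_n/s_n\rceil$. Initially these are copies of the starting value. Each window has three stages.

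**Stage 1: Exploration.** Branch each estimate into one candidate for every amplitude $a\in s_n\mathbb Z$ with $|a|\le6\Lambda s_n$.

**Stage 2: Update.** Run each candidate through the window with $\tau_j=\tau_\star+a\varpi(t_j)$.

**Stage 3: Selection.** For each point of the next grid, retain a candidate whose coordinate $u$ is closest to it.

The proposals do not depend on the data. The following informal count explains the exponent in our results. The noise in one window displaces $u$ by about $\alpha_k^{1/2}$. A grid of $C_k$ candidates covering this range has spacing $\alpha_k^{1/2}/C_k$. A correction of that size, spread over about $1/\alpha_k$ steps, needs increments of size $\alpha_k^{3/2}/C_k$.

Stabilizing a saddle by small changes of a parameter is an idea of Ott et al. (1990). Following a non-attracting orbit by refining nearby trajectories is in the spirit of Nusse and Yorke (1989).

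## 4 Convergence Analysis

**Assumption 1.** The subjects are independent and identically distributed, the mini-batch size is fixed, $m_i$ is bounded, and $\mathbb E\|\mathbf y_i\|^4<\infty$. The errors are independent $N(0,\sigma_0^2)$ variables with $\sigma_0>0$, independent of the fields and the design.

**Assumption 2.** If $\mathbf B_i\mathbf S\mathbf B_i^\top+s\mathbf I=0$ almost surely for a symmetric matrix $\mathbf S$ and a scalar $s$, then $\mathbf S=0$ and $s=0$.

**Assumption 3.** The step sizes are deterministic, positive and nonincreasing, with $\sum_k\alpha_k=\infty$ and $\sum_k\alpha_k^2<\infty$.

**Assumption 4.** All moments of $\|\mathbf y_i\|$ are finite.

Assumption 2 says that the design identifies the fitted covariance. It holds whenever two of a subject's locations have a positive joint density. Assumptions 1 and 2 imply that the gradient noise excites an unstable direction, so this need not be assumed separately. Throughout, the exponent $\alpha$ lies in $(1/2,1)$.

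**Theorem 1.** *Suppose Assumptions 1–3 hold. For any tuning scheme, the following statements hold almost surely, simultaneously for all lineages that converge to a strict saddle.*

*(i) If $\sum_k\alpha_k^{3/2}/C_k=\infty$, then $\sum_k|\tau_k-\tau_{k-1}|=\infty$.*

*(ii) If $\alpha_k\asymp k^{-\alpha}$, then $\limsup_k C_k\alpha_k^{-3/2}|\tau_k-\tau_{k-1}|>0$.*

The proof is in Section S2. The next theorem, proved in Section S3, gives the matching construction.

**Theorem 2.** *Suppose Assumptions 1 and 4 hold and $(\Psi_\star,\tau_\star)$ is a steerable saddle. Let $\kappa\ge0$ and $1<\beta<3\alpha/2+\kappa$. There is a neighborhood of $\Psi_\star$ with the following property. For every $\epsilon>0$, there are an integer $k_\ast$ and a tuning scheme with step sizes $(k+k_\ast)^{-\alpha}$ such that:*

*(i) the scheme has $C_k=O(k^\kappa)$ candidates and satisfies (2) for some $A$;*

*(ii) from any starting value in the neighborhood, with probability at least $1-\epsilon$, all candidates converge uniformly to $(\Psi_\star,\tau_\star)$.*

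*If $\beta<3\alpha/2$, a single candidate with data-dependent proposals suffices.*

Steerable saddles exist in FPCA, and they can miss a dominant component almost entirely.

**Proposition 1.** *Let $d\ge1$, $m\ge2$ and $p\ge R+1$, and suppose $\Omega$ is not a multiple of $\mathbf G$. Let each subject be observed at $m$ independent uniform locations. For every $\epsilon>0$, there are a Gaussian field and a sufficiently large error variance such that Assumptions 1, 2 and 4 hold and:*

*(i) the leading $R+1$ true eigenvalues are distinct, and the $(R+1)$th is less than $\epsilon$ times the $R$th;*

*(ii) there is a steerable saddle with $\tau_\star<\epsilon$ whose fitted FPCs are within $\epsilon$ in $L^2$ of the true FPCs numbered $1,\dots,R-1,R+1$, up to sign.*

The proof is in Section S4. For $R=1$, this saddle approximately returns the second FPC in place of the first. Combining the three results gives the threshold.

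**Corollary 1.** *Consider all models and tuning schemes that satisfy Assumptions 1–4 with $\alpha_k\asymp k^{-\alpha}$ and $C_k=O(k^\kappa)$. Finite total variation of $\tau_k$ almost surely excludes convergence to a strict saddle throughout this class if and only if*

$$3\alpha/2+\kappa\le1.$$

*Condition (2) excludes such convergence if $\beta>3\alpha/2+\kappa$, and fails to exclude it if $1<\beta<3\alpha/2+\kappa$.*

**Remark:** For a fixed beam, saddle avoidance can therefore be added to the conclusion of Theorem 1 of NZC throughout this class exactly when $\alpha\le2/3$. The stronger increment condition of their Theorem 2 gives avoidance exactly when $\alpha\le3/4$. The avoidance statements apply in particular to their validation score.

We now turn to inference. Call a lineage *$\beta$-regular* if $|\tau_k-\tau_{k-1}|=O(k^{-\beta})$ and both $(\Psi_k,\tau_k)$ and $(\bar\Psi_k,\tau_k)$ converge to a stationary pair $(\Psi_\star,\tau_\star)$ with positive definite Hessian $\mathcal H$. The limit may be random. Write $\mathbf U_k=\mathcal R_{\Psi_\star}^{-1}(\bar\Psi_k)$ and $\bar\tau_k=k^{-1}\sum_{j\le k}\tau_j$. Let $\mathcal S$ be the covariance of the gradient of a fresh mini-batch at the limit.

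**Theorem 3.** *Suppose Assumptions 1, 3 and 4 hold, $\alpha_k\asymp k^{-\alpha}$ and $\beta>1$. Almost surely, every $\beta$-regular lineage satisfies*

$$\mathbf U_k=-\mathcal H^{-1}\Big\{\frac1k\sum_{j=1}^k\nabla f_j(\Psi_\star;\tau_\star)+(\bar\tau_k-\tau_\star)\nabla h(\Psi_\star)\Big\}+o(k^{-1/2}+k^{1-\beta}).\tag{3}$$

*(i) Let $\beta>3/2$, and let a measurably selected lineage be $\beta$-regular on an event $E$ of positive probability. Conditionally on $E$, $\sqrt k\,\mathbf U_k$ converges in distribution, jointly with $(\Psi_\star,\tau_\star)$. Its limiting law given that pair is $N(0,\mathcal H^{-1}\mathcal S\mathcal H^{-1})$.*

*(ii) Let $\beta\le3/2$. There are a Gaussian model of rank $R$, step sizes $(k+k_\ast)^{-\alpha}$, a starting value and a deterministic schedule satisfying (2) for which the path is $\beta$-regular on an event $E$ of probability at least $1/2$. Conditionally on $E$, $\sqrt k\|\mathbf U_k\|\to\infty$ in probability if $\beta<3/2$. If $\beta=3/2$, the conditional normal limit has nonzero mean.*

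The proof is in Section S5. Part (i) extends the averaging results of Polyak and Juditsky (1992) and Tripuraneni et al. (2018) to paths selected in hindsight. Since $(3-\alpha)/2<3/2$, part (ii) applies to exponents permitted by Theorem 2 of NZC. In both of our examples, the iterates remain in a small compact set on the stated event. Clipping them outside that set to enforce boundedness would not alter the conclusions.

## 5 Conclusion

Under the stated assumptions, the critical size of tuning increments for saddle avoidance is $\alpha_k^{3/2}/C_k$. A wider beam lowers the amount of tuning that can sustain a wrong solution. With a fixed beam, taking $\beta>3/2$ in (2) both excludes strict saddles and gives the usual normal limit at nondegenerate local minimizers.

Our results concern a fixed basis and fresh mini-batches. They describe the limits of convergent lineages and do not assert that every lineage converges. The case $\beta=3\alpha/2+\kappa$ in (2) remains open. The examples show what conditions on the increments alone can guarantee; we have not shown that the validation score of NZC itself selects a saddle.

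## SUPPLEMENTARY MATERIALS

The letter $c$ denotes a positive deterministic constant that may change between occurrences.

### S1 Local Coordinates and Window Maps

Fix a stationary pair $(\Psi_\circ,\tau_\circ)$. Take coordinates $x$ centered at $\Psi_\circ$ and orthonormal there, and write $a=\tau-\tau_\circ$ and $z=(x,a)$. Let $g_k(z)$ be $\nabla f_k$ in these coordinates, multiplied by a fixed smooth cutoff equal to one near $z=0$. Write the retraction as $x+v+Q(x,v)$ and cut off $Q$ in the same way, so that $|Q(x,v)|\le c|v|^2$. We study the globally defined recursion

$$x_k=x_{k-1}+P_k(x_{k-1},a_k),\qquad P_k(z)=-\alpha_kg_k(z)+Q(x,-\alpha_kg_k(z)).$$

Put $\bar g=\mathbb Eg_k$, $\xi_k=g_k-\bar g$ and $Y_k=1+\sum_{i\in\mathcal I_k}\|\mathbf y_i\|^2$. Since $\Sigma_i\succeq\delta\mathbf I$, the derivatives of $g_k$ of any fixed order are bounded by $cY_k$. Hence the $\xi_k$ are independent, identically distributed, centered and square integrable in a Sobolev Hilbert space. We take its order large enough that it embeds in $C^3$.

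By martingale convergence and $\sum\alpha_k^2<\infty$, the series

$$\sum_k\alpha_k\xi_k,\qquad\sum_k\alpha_k(Y_k-\mathbb EY_1),\qquad\sum_k\alpha_k^2Y_k^2$$

converge almost surely. In particular $\alpha_kY_k\to0$, so the recursion eventually agrees with (1) near the origin. Whenever $\alpha_kY_k\le1$,

$$\|P_k\|_{C^2}\le c\alpha_kY_k,\qquad\|P_k+\alpha_kg_k\|_{C^0}\le c\alpha_k^2Y_k^2.\tag{S1}$$

For the windows of Section 3, set

$$M_n=\max_{k_n<l\le k_{n+1}}\Big\|\sum_{k_n<j\le l}\alpha_j\xi_j\Big\|_{C^1}+\sum_{k_n<j\le k_{n+1}}\alpha_j^2Y_j^2.$$

Then $M_n\to0$ almost surely. If $\alpha_k\asymp k^{-\alpha}$, then $k_{n+1}/k_n\to1$. If Assumption 4 also holds, Burkholder's inequality shows that every $L^s$ norm of $M_n$ is $O(\alpha_{k_n}^{1/2})$. The Borel–Cantelli lemma then gives

$$M_n=O(k_n^{\epsilon-\alpha/2})\quad\text{almost surely, for every }\epsilon>0.\tag{S2}$$

For a Lipschitz function $\varpi$, let $\Phi_n(x,a)$ be the result of running through window $n$ from $x$ with $a_j=a\varpi(t_j)$. Let $\varphi(x,a)$ be the solution at time $T$ of $\dot x=-\bar g(x,a\varpi(t))$ started at $x$. Its derivative at the origin is

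$$D\varphi(0)(x,a)=e^{-T\mathcal H}x+a\mathbf c,\qquad\mathbf c=-\int_0^Te^{-(T-t)\mathcal H}\nabla h(\Psi_\circ)\,\varpi(t)\,dt.\tag{S3}$$

**Lemma S1.** *Almost surely, (a) and (b) hold for all large $n$, and (c) holds.*

*(a) Two runs through window $n$, started at $x,x'$ with arbitrary parameters $a_j,a_j'$, stay within $c(|x-x'|+\max_j|a_j-a_j'|)$ of each other.*

*(b) If $\bar g(x,a)=0$, the run from $x$ with constant parameter $a$ stays within $cM_n$ of $x$.*

*(c) $\Phi_n\to\varphi$ in $C^1$ on bounded sets.*

*Proof.* The sum of $\alpha_jY_j$ over window $n$ tends to $T\,\mathbb EY_1$. Part (a) follows from (S1) and the discrete Gronwall inequality. So does (b), because the partial sums of $P_j(x,a)$ are at most $cM_n$.

For bounded $a$, the sequence $(x_{j-1},a\varpi(t_j))$ has uniformly bounded length within a window. Summation by parts therefore bounds the partial sums of $\alpha_j\xi_j(x_{j-1},a\varpi(t_j))$ by $cM_n$, uniformly in the starting point. Thus the run is an Euler scheme with vanishing mesh and vanishing cumulative perturbation, and $\Phi_n\to\varphi$ uniformly on bounded sets. Differentiating the recursion twice and applying (S1) and Gronwall's inequality bounds the first two derivatives of $\Phi_n$. The Arzelà–Ascoli theorem gives (c). ∎

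These statements are pathwise, so they apply to lineages that are not adapted.

### S2 Proof of Theorem 1

Center the coordinates at a strict saddle, and let $e$ be a unit eigenvector of $\mathcal H$ with negative eigenvalue. Take $q=1$ and $\varpi\equiv1$. We will find a closed ball $U$ about $z=0$ such that the conclusions hold almost surely for all lineages converging to an interior point of $U$. Countably many such interiors cover the set of strict saddles, so this suffices.

Steps 1 and 4 use a splitting argument of the kind in Bally and Caramellino (2016). Step 3 is a cone argument, related to the comparison of two trajectories in Jin et al. (2017).

**Step 1: A smooth component of the noise.** Let a dot denote differentiation at $\Psi_\circ$ in the direction $e$. We claim that $\dot\Sigma_i\ne0$ with positive probability.

Suppose not, and write $\mathbf D=\mathrm{Diag}(\boldsymbol\lambda)$. Assumption 2 shows that $\sigma^2$ has derivative zero and

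$$\dot\Theta\mathbf D\Theta^\top+\Theta\dot{\mathbf D}\Theta^\top+\Theta\mathbf D\dot\Theta^\top=0.$$

Multiplying on the right by $\mathbf G\Theta$ gives $\dot\Theta=\Theta\mathbf A$, where $\mathbf A=\Theta^\top\mathbf G\dot\Theta$ is skew-symmetric. Hence $\mathbf A\mathbf D-\mathbf D\mathbf A+\dot{\mathbf D}=0$. Its diagonal gives $\dot{\mathbf D}=0$, so $\mathbf A$ commutes with $\mathbf D$. The curve $\Theta\exp(t\mathbf A)$ has velocity $e$ and leaves both $\Sigma_i$ and $h$ unchanged. At a stationary point, this forces $\langle e,\mathcal He\rangle=0$, a contradiction.

For the first subject in a mini-batch,

$$\langle\nabla\ell_i,e\rangle=-\mathbf y_i^\top\Sigma_i^{-1}\dot\Sigma_i\Sigma_i^{-1}\mathbf y_i+\mathrm{tr}(\Sigma_i^{-1}\dot\Sigma_i).$$

Let $\mu$ be an eigenvalue of $\Sigma_i^{-1}\dot\Sigma_i\Sigma_i^{-1}$ of largest modulus, and let $\zeta$ be the coordinate of $\mathbf y_i$ along a corresponding unit eigenvector, chosen as a function of the design. The displayed expression has derivative $-2\mu\zeta$ in $\zeta$.

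Condition on the design, the field values, the orthogonal part of $\mathbf y_i$ and the other subjects in the mini-batch. With positive probability, these variables are bounded by a constant and $|\mu|$ is bounded below by a positive constant. On that event, the conditional Gaussian density of $\zeta$ is bounded below on $[1,2]$. We can therefore split off a component of its law in which $\zeta=1+v$ or $\zeta=2-v$, according to the sign of $\mu$, and $v$ has density $2\sin^2(\pi v)$ on $[0,1]$.

On an enlarged probability space, each mini-batch is thus independently *marked* with some probability $p_0>0$. A marked mini-batch is a function of such a variable $v_j$ and of other variables independent of $v_j$. For a constant $c_1\ge1$ and all $v_j\in[0,1]$, it satisfies

$$Y_j\le c_1,\qquad\|\partial_{v_j}g_j\|_{C^1}\le c_1,\qquad\langle-\partial_{v_j}g_j(0),e\rangle\ge1/c_1.\tag{S4}$$

**Step 2: Shifting the marked variables.** Let $J$ be the set of marked steps in window $n$, and put $S_n=\sum_{j\in J}\alpha_j$. Let $\bar Y_j=c_1$ for marked steps and $\bar Y_j=Y_j$ otherwise. Define the event

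$$E_n=\Big\{S_n\ge p_0T/2,\quad\sum_{k_n<j\le k_{n+1}}\alpha_j\bar Y_j\le2T\,\mathbb E\bar Y_1\Big\}.$$

It does not involve $\mathbf v=(v_j)_{j\in J}$, and $\mathbb P(E_n)\to1$ by Chebyshev's inequality.

Take $T$ small and $|z|\le T$. On $E_n$, (S1) shows that the run from $z$ stays within $O(T)$ of the origin. It also shows that the Jacobian in $x$ of any consecutive part of the run is $\mathbf I+O(T)$. These bounds hold for every $\mathbf v\in[0,1]^J$, with constants independent of $T$. Along a line $\mathbf v+s\mathbf 1$ in this cube, the chain rule gives

$$\frac{d}{ds}\Phi_n(z)=\sum_{j\in J}\alpha_j\{-\partial_{v_j}g_j(0)+O(T)\}.$$

Fix $T$ sufficiently small. By (S4), the change $\Delta$ in $\Phi_n(z)$ between $\mathbf v$ and $\mathbf v+s\mathbf 1$, with $s>0$, satisfies

$$\langle\Delta,e\rangle\ge\frac{sS_n}{2c_1},\qquad|\Delta|\le2c_1sS_n.\tag{S5}$$

**Step 3: The cost of staying near the saddle.** Put $Z_n(x,a)=(\Phi_n(x,a),a)$. These maps converge in $C^1$ to $Z(x,a)=(\varphi(x,a),a)$. By (S3), $DZ(0)$ expands the negative eigenspace of $\mathcal H$ by a factor of at least some $\Lambda_1>1$. It has a complementary invariant subspace with spectral radius one.

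Write $z=z^++z^0$ for this decomposition. When $a=0$, $z^+$ is the orthogonal projection of $x$ on the negative eigenspace. Choose $1<\Lambda_0<\Lambda<\Lambda_1$ and a norm $|\cdot|_0$ on the complement in which $DZ(0)$ has norm at most $\Lambda_0$. Define the Lipschitz function

$$\Xi(z)=|z^+|-\theta|z^0|_0,$$

with $\theta>0$ so small that (S5) implies

$$\Xi(\Delta,0)\ge sS_n/(4c_1).\tag{S6}$$

Let $G_n$ be the event that $\|Z_i-Z\|_{C^1(U)}\le\eta$ for all $i>n$. It depends only on windows after $n$, and $\mathbb P(G_n)\to1$. Choose $\eta$ and the radius of $U$ small, with the radius at most $T$ and the cutoff equal to one on $U$. Since $\Lambda_0<\Lambda<\Lambda_1$, on $G_n$ we then have

$$\Xi\{Z_i(z)-Z_i(z')\}\ge\Lambda\,\Xi(z-z'),\qquad z,z'\in U,\ i>n.$$

On $G_n$, define

$$\mathcal E_n(z)=\inf_{z_1,z_2,\ldots\in U}\Big\{|z_1-z|+\sum_{i\ge1}\Lambda^{-i}|z_{i+1}-Z_{n+i}(z_i)|\Big\}.$$

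This is the least discounted correction that keeps a path in $U$, given full knowledge of the later windows. The infimum can be restricted to a countable dense set, so it is measurable.

For two such sequences, write $b_i$ and $b_i'$ for their corrections $|z_{i+1}-Z_{n+i}(z_i)|$. Then

$$\Xi(z_{i+1}-z_{i+1}')\ge\Lambda\,\Xi(z_i-z_i')-c(b_i+b_i').$$

The left side is bounded. Dividing by $\Lambda^i$, summing and taking infima gives

$$\Xi(z-z')\le c\{\mathcal E_n(z)+\mathcal E_n(z')\}\quad\text{for all }z,z'.\tag{S7}$$

**Step 4: A small cost is unlikely.** Let $N_n=k_{n+1}-k_n$. We show that, for every fixed $z\in U$ and every $\epsilon>0$,

$$\mathbb P\big[E_n\cap G_n\cap\{\mathcal E_n(Z_n(z))\le\epsilon\}\big]\le c_2\,\epsilon\sqrt{N_n}.\tag{S8}$$

Condition on everything except $\mathbf v$, and work on $E_n\cap G_n$. Let $\mathcal A\subset[0,1]^J$ be the set where $\mathcal E_n(Z_n(z))\le\epsilon$. By (S6) and (S7), each line $s\mapsto\mathbf v+s\mathbf 1$ meets $\mathcal A$ within an interval of $s$ of length at most $c\epsilon$.

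Let $\Pi$ be the density of $\mathbf v$, extended by zero. On each line, $\sup\Pi\le\int|\partial_s\Pi|\,ds$. Integrating over the lines gives

$$\int_{\mathcal A}\Pi\le c\epsilon\,\mathbb E\Big|\sum_{j\in J}\partial_{v_j}\log\Pi\Big|\le2\pi c\epsilon\sqrt{|J|}.$$

The last inequality holds because the summands are independent and centered, with variance $4\pi^2$. This proves (S8).

**Step 5: Summation over candidates and windows.** Put $\epsilon_n=(4c_2C_{k_n}\sqrt{N_n})^{-1}$. Let $B_n$ be the event that $E_n\cap G_n$ occurs and $\mathcal E_n(Z_n(z))>\epsilon_n$ for every candidate $z\in U$ at step $k_n$.

Let $\mathcal F_n$ be generated by the seed and the first $k_n$ mini-batches, including their auxiliary variables. The candidates at step $k_n$ are $\mathcal F_n$-measurable, and the later mini-batches are independent of $\mathcal F_n$. A union bound in (S8) gives $\mathbb P(B_n\mid\mathcal F_n)\ge1/2$ for all large $n$.

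It follows, by the argument of Jeulin's lemma, that

$$\sum_nw_n\mathbf 1_{B_n}=\infty\quad\text{almost surely}\tag{S9}$$

for any deterministic $w_n\ge0$ with $\sum w_n=\infty$. Indeed, let $D=\{\sum w_n\mathbf 1_{B_n}\le L\}$. Since $\mathbb P(D\mid\mathcal F_n)\to\mathbf 1_D$ in $L^1$, we have $\mathbb P(D\cap B_n)\ge\mathbb P(D)/2-o(1)$. But $\sum w_n\mathbb P(D\cap B_n)\le L$, so $\mathbb P(D)=0$ for every $L$.

Now take any lineage converging to an interior point of $U$, and let $V_n=\sum_{k_n<j\le k_{n+1}}|\tau_j-\tau_{j-1}|$. Lemma S1(a) gives $|z_{k_{n+1}}-Z_n(z_{k_n})|\le cV_n$ for large $n$. Using the lineage in the definition of $\mathcal E_n$, we obtain

$$\epsilon_n\mathbf 1_{B_n}\le c\sum_{i\ge0}\Lambda^{-i}V_{n+i}\quad\text{for all large }n.\tag{S10}$$

Eventually the step sizes in each window sum to at most $2T$, so $N_n\alpha_{k_{n+1}}\le2T$. By monotonicity,

$$\epsilon_n\ge\frac{c\,\alpha_{k_{n+1}}^{1/2}}{C_{k_n}}\ge c\sum_{k_{n+1}<j\le k_{n+2}}\frac{\alpha_j^{3/2}}{C_j}.$$

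Under the hypothesis of (i), $\sum\epsilon_n=\infty$. Then (S9) with $w_n=\epsilon_n$ and (S10) give $\sum V_n=\infty$.

For (ii), we have $\alpha_{k_{n+1}}\asymp\alpha_{k_n}$. If $|\tau_k-\tau_{k-1}|=o(\alpha_k^{3/2}/C_k)$, the right side of (S10) is $o(\epsilon_n)$. This contradicts (S9) with $w_n=1$. ∎

### S3 Proof of Theorem 2

We use step sizes $k^{-\alpha}$ and start at $k_\ast=k_{n_0}$, which is equivalent to the stated offset.

**Choice of constants.** Center the coordinates at the saddle. Write $x=(u,w)$ with $u$ along $e$, and use the norms $|x|=|u|+|w|$ and $|(x,a)|=|x|+|a|$. Choose $T$ so large that

$$e^{-T\mathcal H}=\mathrm{diag}(\Lambda,\mathbf L),\qquad\Lambda\ge8,\quad\|\mathbf L\|\le1/8.$$

By steerability, the $u$-component of $\mathbf c$ in (S3) is nonzero for the tent function. Scale $\varpi$ so that this component equals one. Set $K=40\Lambda|\mathbf c|$ and $\eta=1/(4K)$.

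Since $1<\beta<3\alpha/2+\kappa$, there is $\nu\in(0,\alpha/2)$ with $\nu\le\beta-\alpha\le\nu+\kappa$. Take $\nu=\beta-\alpha$ if $\beta<3\alpha/2$. For a small $\rho>0$, define

$$r_n=\max(\rho2^{n_0-n},k_n^{-\nu}),\qquad s_n=\max(\rho2^{n_0-n},k_n^{\alpha-\beta}).$$

For large $n_0$, both sequences start at $\rho$, are nonincreasing, and shrink by at most a factor of two per window. Moreover, $s_n\le r_n\le k_n^\kappa s_n$.

The search therefore has $O(k^\kappa)$ candidates. The function $\varpi$ is Lipschitz and vanishes at $0$ and $T$. Hence the changes of $\tau$ within window $n$ and at its end are $O(s_n\alpha_{k_n})=O(k_n^{-\beta})$. For small $\rho$, we also have $\tau\ge\tau_\star/2$. This proves (i).

**The good event.** Write

$$\Phi_n(x,a)=(\Lambda u,\mathbf Lw)+a\mathbf c+\Upsilon_n(x,a).$$

Fix $\rho$ small and then $n_0$ large. By Lemma S1 and (S2), the following hold for all $n\ge n_0$ on an event of probability at least $1-\epsilon$:

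- $\Upsilon_n$ is $\eta$-Lipschitz on the ball of radius $2K\rho$, and $|\Upsilon_n(0,0)|\le\eta r_n$;
- a run with $|(x,a)|\le2Kr_n$ stays within $cr_n$ of the origin and agrees with (1).

In particular, $|\Upsilon_n(x,a)|\le r_n$ whenever $|(x,a)|\le2Kr_n$.

**Induction.** Let $I_n=\lceil r_n/s_n\rceil$, so that $r_n\le I_ns_n\le2r_n$. We show that the retained estimates $(u^i,w^i)$, $|i|\le I_n$, satisfy

$$|u^i-is_n|\le2s_n,\qquad|w^i|\le Kr_n,\qquad|w^i-w^j|\le|u^i-u^j|+Ks_n.\tag{S11}$$

This holds at $n_0$ for copies of any starting value with $|x|\le\rho$. Assume it holds at $n$. Every candidate then has $|(x,a)|\le(4+K+6\Lambda)r_n\le2Kr_n$.

Let $\hat u^i$ be the $u$-coordinate of $\Phi_n(x^i,0)$. By (S11), $|u^{i+1}-u^i|\le5s_n$ and $|x^{i+1}-x^i|\le(10+K)s_n$. Therefore

$$|\hat u^{i+1}-\hat u^i|\le(5\Lambda+1)s_n,\qquad\hat u^{I_n}\ge2r_n-2\Lambda s_n,\qquad\hat u^{-I_n}\le-2r_n+2\Lambda s_n.$$

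So every $v\in[-2r_n,2r_n]$ is within $(5\Lambda+1)s_n$ of some $\hat u^i$. Some allowed amplitude then satisfies $|\hat u^i+a-v|\le s_n/2$. The $u$-coordinate of the corresponding candidate ends within

$$s_n/2+\eta|a|\le s_n\le2s_{n+1}$$

of $v$. The next grid lies in $[-2r_n,2r_n]$, so the selection restores the first inequality in (S11).

Use tildes for values at the end of the window. Every candidate satisfies

$$|\tilde w|\le(K/8+6\Lambda|\mathbf c|+1)r_n\le Kr_n/2\le Kr_{n+1}.$$

For two candidates, put $D=|u-u'|$. Their values of $\Upsilon_n$ differ by at most $\eta\{2D+(K+12\Lambda)s_n\}\le D+s_n$. Hence

$$|\tilde w-\tilde w'|-|\tilde u-\tilde u'|\le\frac{D+Ks_n}8-\Lambda D+12\Lambda|\mathbf c|s_n+D+s_n\le\frac{Ks_n}2\le Ks_{n+1}.$$

This completes the induction. All candidates in window $n$ stay within $cr_n$ of the saddle, and $r_n\to0$. This proves (ii).

**A single candidate.** If $\beta<3\alpha/2$, then $s_n=r_n$. Use the amplitude $a=-\Lambda u$, clipped to $[-6\Lambda s_n,6\Lambda s_n]$. If $|u|\le2r_n$ and $|w|\le Kr_n$, the clipping is inactive, $|\tilde u|\le r_n\le2r_{n+1}$, and $|\tilde w|\le Kr_{n+1}$ as above. The same conclusions follow. ∎

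### S4 Proof of Proposition 1

**The model.** Choose $\mathbf G$-orthonormal vectors $\mathbf v_1,\dots,\mathbf v_{R+1}$ with $\Omega\mathbf v_r=\omega_r\mathbf G\mathbf v_r$ and $\omega_R\ne\omega_{R+1}$. Define orthonormal functions

$$\psi_r=\mathbf b^\top\mathbf v_r\ \ (r<R),\qquad\psi_R=\mathbf b^\top\frac{\mathbf v_R+\mathbf v_{R+1}}{\sqrt2},\qquad\psi_{R+1}=\mathbf b^\top\frac{\mathbf v_R-\mathbf v_{R+1}}{\sqrt2}.$$

Take $\mu_1>\dots>\mu_{R+1}>\delta$ with

$$\mu_R/\mu_{R+1}>\max\Big\{1/\epsilon,\ 1+2\int\psi_R^2\psi_{R+1}^2\Big\}.$$

Fix $c_0>\mu_R\sup\psi_R^2$, and put $\chi=(c_0-\mu_R\psi_R^2)^{1/2}$ and $K_\circ=\sum_{r\ne R}\mu_r\psi_r\otimes\psi_r$. For large $L$, let $\sigma_0^2=L$, and let the Gaussian field be independent of the design with covariance

$$\gamma(\mathbf s,\mathbf t)=K_\circ(\mathbf s,\mathbf t)+\mu_R\psi_R(\mathbf s)\psi_R(\mathbf t)+\chi(\mathbf s)\chi(\mathbf t)e^{-L|\mathbf s-\mathbf t|^2}.$$

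Assumptions 1, 2 and 4 hold, and $\gamma(\mathbf t,\mathbf t)=K_\circ(\mathbf t,\mathbf t)+c_0$. The last term tends to zero in Hilbert–Schmidt norm as $L\to\infty$. The leading eigenpairs of $\gamma$ therefore converge to $(\mu_r,\psi_r)$, up to sign. This gives (i).

**The limiting objective.** Write $\phi_1,\dots,\phi_R$ for the fitted FPCs, $K=\sum_r\lambda_r\phi_r\otimes\phi_r$, and $\sigma^2=L+s$. Let $K_i$ and $\gamma_i$ be the kernel matrices at the locations of subject $i$. Expanding the inverse and the log determinant gives

$$\mathbb E\ell_i=\text{const}+\frac1{2L^2}\mathbb E\|K_i+s\mathbf I-\gamma_i\|_F^2+O(L^{-3}),$$

in $C^2$ on compact sets of $(\Theta,\boldsymbol\lambda,s)$. Take $\tau_\star=L^{-3}$. Up to additive constants, $2L^2F(\cdot;\tau_\star)/m$ converges locally in $C^2$ to

$$\tilde F=(m-1)\|K-K_\circ-\mu_R\psi_R\otimes\psi_R\|_{L^2}^2+\int\{K(\mathbf t,\mathbf t)-K_\circ(\mathbf t,\mathbf t)+s-c_0\}^2d\mathbf t.$$

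**The saddle.** Consider the point with $(\phi_1,\dots,\phi_R)=(\psi_1,\dots,\psi_{R-1},\psi_{R+1})$, $K=K_\circ$ and $s=c_0$. It is stationary for $\tilde F$, and half the Hessian form there is

$$(m-1)\Big\{\|\dot K\|^2-2\mu_R\sum_r\lambda_r\langle\dot\phi_r,\psi_R\rangle^2\Big\}+\int\{\dot K(\mathbf t,\mathbf t)+\dot s\}^2d\mathbf t.\tag{S12}$$

If $\dot\phi_r^\perp$ is the part of $\dot\phi_r$ orthogonal to all fitted FPCs, then

$$\|\dot K\|^2=\sum_r\dot\lambda_r^2+\sum_{r\ne r'}(\lambda_r-\lambda_{r'})^2\langle\dot\phi_r,\phi_{r'}\rangle^2+2\sum_r\lambda_r^2\|\dot\phi_r^\perp\|^2.$$

At this point, $\dot h=(\omega_R-\omega_{R+1})\langle\dot\phi_R,\psi_R\rangle$. Since $\lambda_r>\mu_R$ for $r<R$, the form (S12) is positive definite on the hyperplane $\dot h=0$. In the direction $\dot\phi_R=\psi_R$, with all other velocities zero, it equals

$$2(m-1)\mu_{R+1}(\mu_{R+1}-\mu_R)+4\mu_{R+1}^2\int\psi_R^2\psi_{R+1}^2<0.$$

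The Hessian is thus invertible with exactly one negative eigenvalue.

By $C^2$ convergence, $F(\cdot;\tau_\star)$ has stationary points that tend to this point as $L\to\infty$. For large $L$, their Hessians have a negative direction and are positive definite on $\dot h=0$. These properties do not depend on the coordinates or the metric. The negative eigenvector therefore has $\dot h\ne0$, so the saddle is steerable. This proves (ii). ∎

### S5 Proof of Theorem 3

By a countable covering, it suffices to center the coordinates at a stationary pair with positive definite Hessian and treat limits $(x_\star,a_\star)$ in the interior of a small ball $U$. Take $\varpi\equiv1$, and choose $T$ with $\|e^{-T\mathcal H}\|\le1/4$ at the center. By Lemma S1(c), we can choose $U$ so that $\Phi_n$ is eventually $1/2$-Lipschitz in $x$ there.

Put $\rho_k=k^{-\alpha/2}+k^{1-\beta}$. Write $\tilde O(b_k)$ for a quantity that is $O(k^\epsilon b_k)$ for every $\epsilon>0$.

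**Step 1: The rate of the iterates.** Lemma S1(a) and (b) give

$$|x_{k_{n+1}}-x_\star|\le\tfrac12|x_{k_n}-x_\star|+c\Big(M_n+\max_{k_n<j\le k_{n+1}}|\tau_j-\tau_\star|\Big).\tag{S13}$$

By (S2) and $\tau_k-\tau_\star=O(k^{1-\beta})$, we obtain $x_k-x_\star=\tilde O(\rho_k)$ at the ends of the windows. The same lemma extends this bound to all $k$.

**Step 2: The noise along a lineage.** Near the origin, $\xi_j$ does not depend on $a$. For $l$ in window $n$, define the random fields

$$W_l=\sum_{k_n<j\le l}\xi_j,\qquad W_l'=\sum_{k_n<j\le l}\alpha_j(D_xW_{j-1})\xi_j,$$

both restarted from zero in each window. They are martingales in Sobolev spaces. The argument for (S2) gives, almost surely,

$$Y_l=\tilde O(1),\qquad\|W_l\|_{C^2}=\tilde O(\alpha_l^{-1/2}),\qquad\|W_l'\|_{C^0}=\tilde O(1).$$

Summation by parts yields

$$\sum_{k_n<j\le l}\{\xi_j(x_{j-1})-\xi_j(x_\star)\}=W_l(x_l)-W_l(x_\star)-\sum_{k_n<j\le l}\{W_j(x_j)-W_j(x_{j-1})\}.$$

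Since $x_j-x_{j-1}=-\alpha_j\xi_j(x_\star)+\tilde O(\alpha_j\rho_j)$, each term in the last sum equals

$$-\alpha_jD_xW_{j-1}(x_\star)\xi_j(x_\star)+\tilde O(\alpha_j^{1/2}\rho_j).$$

The whole expression is therefore $W_l'(x_\star)+\tilde O(\alpha_l^{-1/2}\rho_l)=\tilde O(\rho_l^2/\alpha_l)$. A window has order $1/\alpha_l$ steps, so summing over windows gives

$$\frac1k\sum_{j\le k}\{\xi_j(x_{j-1})-\xi_j(x_\star)\}=\tilde O(\rho_k^2).\tag{S14}$$

Here and below, the finitely many steps before the lineage settles in $U$ contribute $O(1/k)$.

**Step 3: Averaging.** With $\mathcal H$ and $\nabla h$ now evaluated at the limit, the recursion gives

$$\frac{x_{j-1}-x_j}{\alpha_j}=\mathcal H(x_{j-1}-x_\star)+(\tau_j-\tau_\star)\nabla h+\xi_j(x_{j-1})+\tilde O(\rho_j^2).$$

Sum the left side by parts, using the monotonicity of $\alpha_j$ on dyadic ranges. Its average is $\tilde O(k^{\alpha-1}\rho_k)$. Both this term and $\tilde O(\rho_k^2)$ are $o(k^{-1/2}+k^{1-\beta})$. Together with (S14), this proves (3) for the arithmetic mean of $x_j-x_\star$.

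The Riemannian average satisfies

$$k(\bar x_k-x_\star)=(k-1)(\bar x_{k-1}-x_\star)+(x_k-x_\star)+O(|x_k-\bar x_{k-1}|^2).\tag{S15}$$

Since $x_k-\bar x_{k-1}\to0$, the quantity $D_k=k|\bar x_k-x_\star|$ obeys $D_k\le\{1+o(1/k)\}D_{k-1}+2|x_k-x_\star|$. Hence $\bar x_k-x_\star=\tilde O(\rho_k)$. Substituting this back into (S15) shows that the Riemannian and arithmetic averages differ by $\tilde O(\rho_k^2)$. Finally, $\mathbf U_k=\bar x_k-x_\star+\tilde O(\rho_k^2)$, which proves (3).

**Proof of (i).** If $\beta>3/2$, the tuning term and the remainder in (3) are $o(k^{-1/2})$. By the central limit theorem in Hilbert space, $k^{-1/2}\sum_{j\le k}\xi_j$ converges to a Gaussian field. Deleting finitely many summands does not change this limit. The convergence therefore holds jointly with $\mathbf 1_E$ and $(\Psi_\star,\tau_\star)$, and the Gaussian field is independent of them. Evaluation at a point is jointly continuous in the field and the point, so (i) follows.

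**Proof of (ii).** Use the design of Proposition 1, the rank-$R$ covariance $K_\circ$ of Section S4, and any $\sigma_0^2>\delta$. At the true parameter, $F(\cdot;0)$ is stationary, with Hessian form $\mathbb E\,\mathrm{tr}\{(\Sigma_i^{-1}\dot\Sigma_i)^2\}$. This form is positive definite by the calculation in Step 1 of Section S2, because distinct eigenvalues force $\mathbf A=0$. Also, $\nabla h\ne0$ there. By the implicit function theorem, for small $\tau_\star>0$ there is a stationary pair $(\Psi_\star,\tau_\star)$ with both properties.

Center the coordinates at this pair, start at $\Psi_\star$, and use

$$\tau_k=\tau_\star+a_0\lceil k/q\rceil^{1-\beta},$$

which satisfies (2). Take $a_0>0$ small and the offset $k_\ast$ large. Induction in (S13) shows that, with probability at least $1/2$, the iterates stay in a prescribed small neighborhood of $x_\star=0$ and converge to it. In that neighborhood, (S15) gives

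$$|\bar x_k|\le\Big(1-\frac1{2k}\Big)|\bar x_{k-1}|+\frac2k|x_k|.$$

So the averages also remain small and converge, and the path is $\beta$-regular on this event. Moreover,

$$\sqrt k\,(\bar\tau_k-\tau_\star)\sim\frac{a_0q^{\beta-1}}{2-\beta}\,k^{3/2-\beta}.$$

Since $\mathcal H^{-1}\nabla h(\Psi_\star)\ne0$, both claims follow from (3) and the central limit theorem used in (i). ∎
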